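# Secret randomization in mean-field games among teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mean-field game among teams, agents randomize independently and learn about their teammates only through the mean field, which rival teams also see. We ask how long a team of $N$ agents needs to create a random variable that is known to all but a small fraction of its agents and hidden from its rivals. Agents may use different control laws and remember their own past. When the dynamics are *action-driven*, meaning that the law of the next state depends only on the action, there are exactly three cases. The time is $\Theta(N/\log N)$ if two actions lead to disjoint sets of states, infinite for large $N$ if actions have no effect, and $\Theta(N)$ otherwise. In the first case we find the sharp constant for long secrets. The lower bounds of order $N/\log N$ and $N$ extend to general dynamics, the latter under a uniform overlap condition. For action-driven dynamics with continuous terminal costs, these times are critical horizons for the mean-field approximation. Well below them, approximate Team-Nash equilibria can converge only to mixtures of pure equilibria of the infinite-population game, and may fail to exist. Well above them, they exist and attain every mixed equilibrium.

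## 1 Introduction

A single player who wants to be unpredictable tosses a coin. A large team cannot do this so easily, because independent tosses average out. Accordingly, in the mean-field games among teams of Subramanian, Kumar and Mahajan (2023), the infinite-population limit is a deterministic game.

That model requires teammates to use identical control laws and to forget their past states. Team-Nash equilibrium does not itself require either restriction. Without them, the mean field becomes a channel through which a team can talk. Its rivals hear everything, but they do not know who said what. Suppose two agents each move to a random state in $\{0,1\}$, and the mean field shows one agent in each state. Then both know the state of the first agent, and no outsider does (Alpern and Schneider, 1983). How long does it take a whole population to share such a coin?

To see why this matters, consider two teams of $N$ agents with states and actions in $\{0,1\}$. An agent's next state equals its action, except that it is flipped with probability $e\in[0,1/2)$. Let $z^{(k)}$ be the fraction of team $k$ in state 1 at the final time $T$. Team 1 maximizes $|z^{(1)}-z^{(2)}|$ and team 2 minimizes it. If team 2 can forecast $z^{(1)}$, team 1 gets almost nothing. With a secret coin, team 1 guarantees almost $1/2-e$.

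The infinite-population game does not depend on $T$, but the finite game does. We show that for $e=0$ it has approximate equilibria when $T\gg N/\log N$ and none when $T\ll N/\log N$. For every fixed $e>0$, the threshold moves to $N$.

Our contributions are the following.

- For general dynamics, we bound the rate at which a team accumulates hidden correlation (Theorem 1).
- For every action-driven model, we determine the order of the time needed to create a secret (Theorem 2). Let $\alpha$ be the largest number of actions with pairwise disjoint supports. If $\alpha\ge2$, long secrets cost asymptotically $2N/((\alpha-1)\log N)$ steps per nat.
- For action-driven games with continuous terminal costs, we describe the limits of approximate Team-Nash equilibria on both sides of the threshold (Theorem 3).

Sect. 2 discusses related work and Sect. 3 sets up the model. Sect. 4 treats the creation of secrets and Sect. 5 the consequences for equilibria. Sect. 6 concludes. The longer proofs are in the appendices.

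## 2 Literature Overview

Guan, Afshari and Tsiotras (2023) are closest to our setting. For zero-sum games with Lipschitz data and a fixed horizon, they show that identical strategies are $O(N^{-1/2})$-optimal against non-identical Markov strategies. They also show that the upper and lower values may differ. Sanjari, Saldi and Yüksel (2022) show that common randomness is unnecessary for approximate equilibria in their exchangeable model. Lambrecht and Laurière (2025) include team-level randomness among the primitives, while Brice et al. (2026) study teams of fixed size that lack it. In contrast, we let the horizon grow with the population and ask when such randomness can be produced during play.

Gossner and Tomala (2007) use entropy to characterize what a fixed team can guarantee through secret correlation in a class of repeated games. Anonymity as a source of secrecy was developed by Ishai et al. (2006) and Beimel et al. (2020). Their protocols use few rounds but large message spaces, whereas our state space stays fixed as $N$ grows. Tyagi and Watanabe (2019) study key generation over a multiple-access channel whose output is not directly seen by the eavesdropper.

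The total-correlation accounting in our lower bound is the dependence-balance method (Hekstra and Willems, 1989; Csiszár and Narayan, 2004; Gohari and Kramer, 2020). What we add is its evaluation on a random subpopulation, which identifies $\alpha$ as the governing parameter.

The scale $N/\log N$ and the random queries in Appendix B come from coin weighing and pooled data (Erdős and Rényi, 1963; Scarlett and Cevher, 2017). Overlap gaps and all-or-nothing transitions are also known in such problems (Gamarnik and Zadik, 2017; Niles-Weed and Zadik, 2021). Those works aim to recover a hidden vector. We stop the recovery partway through its transition and use the remaining ambiguity as a key. We know of no earlier determination of the times in Theorem 2.

## 3 Model and problem formulation

### 3.1 Model

**Dynamics.** There are $K$ teams. Team $k$ has $N^{(k)}$ agents and finite state and action spaces $\mathcal S^{(k)}$ and $\mathcal A^{(k)}$. Its empirical state distribution at time $t$ is $Z_t^{(k)}$, and $Z_t=(Z_t^{(k)})_k$. Initial states are independent, with law $P_0^{(k)}$. Given the past, agents move independently according to $P^{(k)}(s'\mid s,a,Z_t)$.

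**Information structure.** Each agent $i$ has an independent, finite-valued private seed. Its action is a function of this seed, its own states $S^i_{1:t}$, and $Z_{1:t}$. A team strategy specifies a seed distribution and a control law for each member. No seed is shared.

Let $\omega^i$ collect the seed, initial state and transition noise of agent $i$. These variables are independent and can be taken finite-valued. The state $S^i_t$ is a function of $(\omega^i,Z_{1:t-1})$. The event $\{Z_{1:t}=z_{1:t}\}$ is therefore an intersection of $K$ events, each involving the variables of only one team. Hence:

**(CI)** Given $Z_{1:t}$, the collections $(\omega^i)$ belonging to different teams are independent.

Until Sect. 5 we fix one team and drop its superscript from $N,\mathcal S,\mathcal A,P$. We write $d=|\mathcal S|$ and let $M_t=NZ_t^{(k)}$ be its state counts. Logarithms are natural, $h$ is the binary entropy, and $[m]=\{1,\dots,m\}$.

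**Definition 1.** The team creates an *$(m,\varepsilon)$-secret by time $T$* if it has a strategy, a variable $\Theta\in[m]$ determined by its members' information at time $T$, and guesses $\Theta^i$ determined by the information of agent $i$, such that against all strategies of the other teams

$$
\frac1N\sum_i\mathbb P(\Theta^i\ne\Theta)\le\varepsilon,
\qquad
\mathbb E\,\big\|\mathrm{law}(\Theta\mid Z_{1:T})-\mathrm{Unif}[m]\big\|_{\rm TV}\le\varepsilon .
$$

Let $\tau_N(m,\varepsilon)$ be the least such $T$.

**Problem 1.** Determine the growth of $\tau_N(m,\varepsilon)$ as $N\to\infty$.

### 3.2 Salient features of the model

**Secrecy is against all rivals together.** By (CI), the other teams learn nothing more about $\Theta$ by pooling their private information.

**Adding a coin to the state does not help.** A variable appended to every agent's state is visible in the mean field, so it is public.

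**The supports of the transitions matter.** The dynamics are *action-driven* if $P(s'\mid s,a,z)=W(s'\mid a)$. Let $\alpha(W)$ be the largest number of actions whose laws $W(\cdot\mid a)$ have pairwise disjoint supports. For general dynamics we use the following condition on an integer $\alpha\ge1$.

**(A$_\alpha$)** Either $\alpha=d$, or both of the following hold:

- all nonzero entries of $P_0$ and $P$ are at least some $\eta>0$;
- for each $z$, no $\alpha+1$ state-action pairs have laws $P(\cdot\mid s,a,z)$ with pairwise disjoint supports.

Every model satisfies (A$_d$). Action-driven dynamics satisfy (A$_{\alpha(W)}$).

## 4 Creating a secret through the mean field

### 4.1 Road map of the solution approach

A coin known to most of the team requires order $N$ nats of correlation, conditional on the public history. We first bound how much correlation one step can create.

For the constructions, every agent draws a private symbol $X_i$, and the team gradually discloses $X=(X_i)_i$ through random aggregate queries. Just before $X$ becomes known, the public posterior rests on a few candidates, or clusters of candidates, that differ in almost every coordinate. An outsider cannot tell which is correct. An agent can, by looking at its own symbol. The main work is to prove this structure and to stop at the right moment.

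### 4.2 Growth of hidden correlation

Let $\hat Z_t=\mathbb E[M_t/N\mid Z_{1:t-1}]$ be the public forecast of the team's mean field, and put

$$\Delta_t=N\,\mathbb E\,D(M_t/N\,\|\,\hat Z_t).$$

**Theorem 1.** *Assume (A$_\alpha$) and fix $\lambda\in(0,1/2)$. There is a constant $C$, depending only on $\lambda,d,|\mathcal A|,\eta$, such that for all $N$, $T$, strategy profiles and random variables $\Theta\in[m]$,*

$$
(1-2\lambda)\sum_{t=1}^T\Delta_t+(1-\lambda)\sum_i I(\omega^i;\Theta\mid Z_{1:T})
\le T\Big(\frac{\alpha-1}2\log N+C\Big)+\log m .
$$

See Appendix A. Taking $m=1$ and using Pinsker's inequality gives

$$
\sum_{t=1}^T\mathbb E\,\|M_t/N-\hat Z_t\|_1^2\le C'\,T\,\frac{1+(\alpha-1)\log N}{N}. \tag{1}
$$

### 4.3 Two protocols

In the next two results the dynamics are action-driven, and $m\ge2$ and $\varepsilon\in(0,1/20]$ are fixed. Neither protocol consults the mean fields of the other teams.

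**Proposition 1.** *If $\alpha=\alpha(W)\ge2$, then*

$$\tau_N(m,\varepsilon)\le\big(\log(25m/\varepsilon^2)+o(1)\big)\frac{2N}{(\alpha-1)\log N}.$$

**Proposition 2.** *If $W(\cdot\mid a)$ depends on $a$, then $\tau_N(m,\varepsilon)=O(N)$.*

See Appendices B and C.

### 4.4 The time needed to create a secret

**Theorem 2.** *Consider action-driven dynamics with $\alpha=\alpha(W)$. Fix $m\ge2$ and $\varepsilon\in(0,1/20]$.*

1. *If $W(\cdot\mid a)$ does not depend on $a$, then $\tau_N(m,\varepsilon)=\infty$ for $N\ge10$.*
2. *If it depends on $a$ and $\alpha=1$, then $\tau_N(m,\varepsilon)$ is of order $N$.*
3. *If $\alpha\ge2$, then $\tau_N(m,\varepsilon)$ is of order $N/\log N$. More precisely,*

$$
(1-2\varepsilon)\log m-2h(\varepsilon)-o(1)\le\frac{(\alpha-1)\log N}{2N}\,\tau_N(m,\varepsilon)\le\log\frac{25m}{\varepsilon^2}+o(1).
$$

*Proof.* The upper bounds are Propositions 1 and 2.

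For the lower bounds, take an $(m,\varepsilon)$-secret. Couple $\Theta$ optimally with a uniform variable, given $Z_{1:T}$. Fano's inequality and concavity give $H(\Theta\mid Z_{1:T})\ge(1-\varepsilon)\log m-h(\varepsilon)$. Applying Fano's inequality to the guesses then gives

$$\sum_iI(\omega^i;\Theta\mid Z_{1:T})\ge N\big[(1-2\varepsilon)\log m-2h(\varepsilon)\big].$$

The bracket is positive, so Theorem 1 yields the lower bounds in parts 2 and 3. In part 3 we let $\lambda\to0$ after $N\to\infty$.

For part 1, condition on $Z_{1:T}$. The team's state vectors at different times are independent uniform arrangements of the counts, and are independent of the seeds. For $i\ne j$,

$$\mathrm{Cov}\big(f(S^i_t),g(S^j_t)\big)=-\frac{\mathrm{Cov}\big(f(S^i_t),g(S^i_t)\big)}{N-1}.$$

The maximal correlation of a sequence of independent pairs is the largest of their individual maximal correlations (Witsenhausen, 1975). So functions of the information of two different agents have correlation at most $1/(N-1)$.

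Let $F$ be the fraction of agents with $\Theta^i\le m/2$. Its conditional variance is at most $1/(2N)$, whence

$$\mathbb E\,\big|\mathbb E[F\mid Z_{1:T}]-\mathbf 1\{\Theta\le m/2\}\big|\le\varepsilon+(2N)^{-1/2}.$$

Secrecy makes the left side at least $1/3-\varepsilon$. This is impossible for $N\ge10$. ∎

**Remark 1.** Divide part 3 by $\log m$, and let $N\to\infty$, then $m\to\infty$, then $\varepsilon\to0$. Both bounds tend to 1. In this sense a secret nat costs exactly $2N/((\alpha-1)\log N)$ steps.

The phenomenon does not always require recall. In the simplest model it occurs under the information structure of Subramanian, Kumar and Mahajan, once control laws may differ.

**Proposition 3.** *Let $\mathcal S=\mathcal A=\{0,1\}$, with next state equal to the action. There are control laws using only $(S^i_t,Z_{1:t})$, and a time $T=(2+o(1))N/\log_2N$, with the following property. With probability $1-o(1)$, given $Z_{1:T-1}$, the fraction of agents in state 1 at time $T$ equals 1 with probability in $[1/16,1/4]$ and is at most $3/5$ otherwise.*

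See Appendix B.

## 5 Mean-field approximation over long horizons

Suppose every team has action-driven dynamics $W^{(k)}$ that depend on the action. Team $k$ pays only a terminal cost $c^{(k)}(Z_T)$, where $c^{(k)}$ is continuous. A profile is an *$\varepsilon$-Team-Nash equilibrium* if no team can lower its expected cost by more than $\varepsilon$ by changing to another team strategy of Sect. 3.1.

In the infinite-population model only the last transition matters. That model reduces to the static game $\Gamma$ in which team $k$ chooses a point of

$$\mathcal R^{(k)}=\mathrm{conv}\{W^{(k)}(\cdot\mid a):a\in\mathcal A^{(k)}\}.$$

Define the *critical horizon* $T_k^*$ to be $N^{(k)}/\log N^{(k)}$ if $\alpha(W^{(k)})\ge2$, and $N^{(k)}$ otherwise. Consider a sequence of these games with fixed dynamics and costs, $T\ge2$, and all $N^{(k)}\to\infty$. Assume that each team is either *subcritical* ($T/T_k^*\to0$) or *supercritical* ($T/T_k^*\to\infty$). Let $\mathcal E$ be the set of mixed Nash equilibria $\mu=(\mu_k)_k$ of $\Gamma$ in which every subcritical team plays a pure strategy.

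**Theorem 3.** *Under these assumptions:*

1. *For every $\mu\in\mathcal E$, there are $o(1)$-Team-Nash equilibria under which the law of $Z_T$ converges to $\bigotimes_k\mu_k$.*
2. *Under any $o(1)$-Team-Nash equilibria, every weak limit point of the law of $Z_T$ is a mixture of the laws $\bigotimes_k\mu_k$ with $\mu\in\mathcal E$.*

*In particular, if $\mathcal E$ is empty, then for some $\varepsilon_0>0$ the games eventually have no $\varepsilon_0$-Team-Nash equilibrium.*

See Appendix D.

**Remark 2.** If all teams are supercritical, $\mathcal E$ is nonempty, because continuous games on compact metric spaces have mixed equilibria (Glicksberg, 1952). In the example of Sect. 1, team 1 must mix equally between $e$ and $1-e$, and team 2 may choose $1/2$. This gives the thresholds stated there.

**Remark 3.** If two teams have the same dynamics but very different sizes, there is a range of horizons in which only the smaller team can randomize its mean field in secret.

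## 6 Conclusion

A team can use its public mean field to build a private coin. For action-driven dynamics we determined the order of the time this takes, and for continuous terminal costs we showed that this time separates pure from mixed limiting behavior. Our protocols compute exact posteriors, and we make no claim that they are computationally efficient. The sharp constants for a single bit and for $\alpha=1$ remain open, as does the classification for state-dependent dynamics.

## Appendix A. Proof of Theorem 1

Let $G$ be an auxiliary random set containing each agent of the team independently with probability $1-\lambda$. In the next three lemmas we fix $t$ and condition on a value of $Z_{1:t-1}$. Write $M=M_t$, $\hat z=\mathbb E[M/N]$, and

$$\Delta=N\,\mathbb E D(M/N\|\hat z),\qquad \Phi=\tfrac12\,\mathbb E\sum_s\log(1+M(s)).$$

**Lemma 1.** $\sum_iI(\omega^i;M)\ge\Delta$.

*Proof.* By data processing, $I(\omega^i;M)\ge\mathbb E\,D(\mathrm{law}(S^i_t\mid M)\,\|\,\mathrm{law}(S^i_t))$. Averaged over $i$, the two arguments are $M/N$ and $\hat z$. Apply the joint convexity of $D$. ∎

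**Lemma 2.** $H(M)\le\Phi-\frac12\log N+\lambda\Delta+C$.

*Proof.* Give each count vector $n$ the weight

$$\varphi(n)=\sqrt N\prod_s(1+n(s))^{-1/2}\exp\Big(-\lambda\big(\sqrt{n(s)}-\sqrt{N\hat z(s)}\big)^2\Big).$$

The sum $\sum_{j\ge0}(1+j)^{-1/2}e^{-\lambda(\sqrt j-b)^2}$ is bounded uniformly in $b$, because the factors $(1+j)^{-1/2}$ with a given $\lfloor\sqrt j\rfloor$ add up to at most 3. Every $n$ has a coordinate of size at least $N/d$. That coordinate absorbs the factor $\sqrt N$ and is determined by the others. Hence $\sum_n\varphi(n)\le C$.

Now use $H(M)\le-\mathbb E\log\varphi(M)+\log\sum_n\varphi(n)$ and $\sum_s(\sqrt{p_s}-\sqrt{q_s})^2\le D(p\|q)$. ∎

**Lemma 3.** $\mathbb E_GH(M\mid\omega^G)\ge\Phi-\frac\alpha2\log(1+N)-C$.

*Proof.* If $\alpha=d$, the right side is nonpositive. Otherwise, condition also on all the team's state-action pairs at time $t-1$, which can only lower the entropy. The agents outside $G$ still move independently with their prescribed laws. For $t=1$, use a single dummy pair with law $P_0$.

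Let $n_u$ be the number of agents at the pair $u$. Build a forest on the states by processing the pairs in decreasing order of $n_u$:

- If the support of $u$ meets an earlier support, choose a *hub* in the intersection.
- Otherwise choose any hub in the support of $u$, and call it a *root*.
- In either case, join the hub to every other state of this support that has not appeared before. Label these edges $u$.

Pairs that create roots have disjoint supports, so there are at most $\alpha$ roots. Each non-root state $s$ in the forest has one edge to its hub. Its label $u(s)$ is the first pair whose support contains $s$, so $M(s)\le d|\mathcal A|\,n_{u(s)}$. States outside the forest have $M(s)=0$.

Sample the move of an agent at $u$ as follows. Assign it to each edge labelled $u$ with probability $\eta/d$, these events being disjoint, and then send it to a uniformly chosen endpoint. With the remaining probability use the residual law. This is possible because nonzero transition probabilities are at least $\eta$.

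Let $k_s$ count the agents outside $G$ assigned to the edge of $s$. Condition on the assignments and on the moves of the unassigned agents. The edge vectors of a forest are linearly independent, so $M$ determines the independent $\mathrm{Bin}(k_s,1/2)$ splits along the edges. Each atom of $\mathrm{Bin}(k,1/2)$ is at most $(1+k)^{-1/2}$. The conditional entropy is therefore at least $\frac12\sum_s\log(1+k_s)$, summed over the non-roots.

After averaging over $G$, we have $k_s\sim\mathrm{Bin}(n_{u(s)},p)$ with $p=\lambda\eta/d$. Thus

$$\mathbb E\log(1+k_s)\ge-\log\mathbb E\frac1{1+k_s}\ge\log\big(p(n_{u(s)}+1)\big)\ge\log(1+M(s))-C.$$

Each root contributes at most $\frac12\log(1+N)$ to $\Phi$, which proves the lemma. ∎

To prove the theorem, use the independence of the $\omega^i$ to write

$$
J_G:=I(\omega^G;Z_{1:T})-\sum_{i\in G}I(\omega^i;Z_{1:T})
=\sum_{i\in G}H(\omega^i\mid Z_{1:T})-H(\omega^G\mid Z_{1:T}).
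$$

Since $H(\omega^G\mid Z_{1:T})\le\log m+\sum_{i\in G}H(\omega^i\mid\Theta,Z_{1:T})$, we have

$$\mathbb E_GJ_G\ge(1-\lambda)\sum_iI(\omega^i;\Theta\mid Z_{1:T})-\log m .$$

Now expand the first expression for $J_G$ by the chain rule. By (CI), $Z_t$ may be replaced by $M_t$ in the term conditioned on $Z_{1:t-1}$. Lemmas 1–3 bound the average of that term by

$$\frac{\alpha-1}2\log N+C+\lambda\Delta_t-(1-\lambda)\Delta_t .$$

Summing over $t$ completes the proof. ∎

## Appendix B. Proofs of Propositions 1 and 3

The following conventions also apply in Appendix C. Agent $i$ draws $X_i$ uniformly from $[q]$. A *query* is a table $g=(g_i)_i$ of functions on $[q]$. We draw the queries at random and treat them as public. We then show that the protocol fails with probability $o(1)$. Some fixed choice of queries has the same guarantee, so no shared randomness is needed.

The protocols and the dynamics ignore the other teams. Therefore $\mathrm{law}(X\mid Z_{1:t})=\mathrm{law}(X\mid M_{1:t})$. In Propositions 1 and 2, a team that finishes early waits by playing a fixed action, which leaves this law unchanged.

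### B.1 Proof of Proposition 1

Put $L=\lceil2m/\varepsilon\rceil$, $q=\lceil12L/\varepsilon\rceil\le25m/\varepsilon^2$ and $r=(\alpha-1)/2$. Fix $\xi>0$ with $\xi\log q<q^{-2}$, and set

$$t_\pm=\Big\lceil(1\pm\xi)\frac{N\log q}{r\log N}\Big\rceil .$$

Choose $\alpha$ actions with disjoint supports. Each round uses a new query whose entries are independent and uniform on these actions, and agent $i$ plays $g_i(X_i)$. The next state counts reveal the action counts, and depend on $X$ only through them. After $t$ rounds the posterior is thus uniform on the list $\mathcal L_t$ of vectors consistent with the action counts.

Call two distinct vectors *close* if they agree in more than $2N/q$ coordinates. Let $\sigma$ be the first $t$ with $|\mathcal L_t|\le N^{\alpha+3}$.

**Lemma 4.** *With probability $1-o(1)$, we have $\sigma\le t_+$ and $|\mathcal L_\sigma|\ge N$, and $\mathcal L_\sigma$ contains no close pair.*

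*Proof.* A vector differing from $X$ in $k\ge1$ coordinates survives each query, independently, with probability at most

$$a_k=\min\{1/2,\,Ck^{-r}\}. \tag{2}$$

Indeed, $a_k$ bounds the largest atom of a uniform multinomial with $k$ trials and $\alpha$ cells.

There are $e^{O(N/\log^2N)}$ vectors with $1\le k<N/\log^3N$. The expected number of them in $\mathcal L_{t_-}$ is at most $e^{-cN/\log N}$. For larger $k$, we have $a_k^{t_\pm}\le q^{-(1\pm\xi)N}e^{o(N)}$. Hence $\mathcal L_{t_+}=\{X\}$ with probability $1-o(1)$, and then $\sigma\le t_+$. By Hoeffding's inequality, at most $q^Ne^{-2N/q^2}$ vectors are close to $X$. Our choice of $\xi$ therefore gives

$$\mathbb P(\mathcal L_{t_-}\text{ contains a vector close to }X)\le e^{-c'N/\log N}. \tag{3}$$

With probability $1-o(1)$, all action counts in the first $t_-$ rounds lie within $\sqrt N\log N$ of $N/\alpha$. There are at most $q^{(1-\xi+o(1))N}$ such sequences of counts. Given the queries, those with lists of size at most $N^{\alpha+3}$ have total probability at most $N^{\alpha+3}q^{-(\xi-o(1))N}$. Thus $\sigma>t_-$ with probability $1-o(1)$.

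A query has at most $(N+1)^{\alpha-1}$ answers. It therefore shrinks the list by a factor greater than $N^{\alpha+2}$ with probability $O(N^{-3})$. A union bound gives $|\mathcal L_\sigma|\ge N$ with probability $1-o(1)$.

Finally, if $\sigma>t_-$ and $\mathcal L_\sigma$ contains a close pair, then $X$ belongs to such a pair with conditional probability at least $N^{-\alpha-3}$. By (3), this situation has probability $o(1)$. ∎

We now prune the list while its size $\ell$ is at least $3L$. Two independent uniform members agree at a random coordinate with probability at most $1/\ell+2/q\le1/9$. So at some coordinate $i$, every symbol has frequency at most $1/3$ in the list. Some set of symbols then has frequency in $[1/3,2/3]$. Agent $i$ signals whether $X_i$ is in that set, while all others play a fixed one of the chosen actions. After $O(\log N)$ rounds, $L\le\ell<3L$.

Let $\Theta$ be the rank of $X$ in the final list, modulo $m$. Its conditional law is within $m/L\le\varepsilon/2$ of uniform. Agent $i$ knows $\Theta$ unless another member of the list has $i$th symbol $X_i$. This happens for a fraction at most $6L/q\le\varepsilon/2$ of the agents. The total time is $t_++O(\log N)$, and $\xi$ may be arbitrarily small. ∎

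### B.2 Proof of Proposition 3

Take $q=2$ and queries $g_i(x)=x\oplus b_i$ with independent fair bits $b_i$. In the first round each agent moves to a uniform random state, which defines $X_i$ through the first query. Afterwards its state is $X_i$ plus a known bit, so no recall is needed.

Bound (2) holds with $r=1/2$. Call two vectors close if they agree in more than $3N/5$ coordinates. At most $2^Ne^{-N/50}$ vectors are close to $X$, so the proof of Lemma 4 applies whenever $\xi\log2<1/50$.

While $\ell\ge16$, two independent members of the list disagree at a random coordinate with probability at least $\frac25\cdot\frac{15}{16}=\frac38$. Some coordinate therefore splits the list in proportions within $[1/4,3/4]$. That agent reveals its bit by changing state while the others stay put. Pruning ends with $4\le\ell<16$, and everyone then stays put.

In the last round, fix a member $\bar x$ of the list and let agent $i$ move to $\mathbf 1\{X_i=\bar x_i\}$. The fraction in state 1 equals 1 with conditional probability $1/\ell$, and is at most $3/5$ otherwise. Let $\xi\to0$ slowly. ∎

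## Appendix C. Proof of Proposition 2

It suffices to create a $(2,\varepsilon)$-secret in $O(N)$ rounds for every $\varepsilon>0$. For general $m$, run $j=\lceil\log_2(2m/\varepsilon)\rceil$ independent copies in succession, each with error $\varepsilon/(2j)$, and reduce the resulting integer modulo $m$.

### C.1 The protocol

Choose actions $a_0,a_1$ and a state $s$ with $\gamma=W(s\mid a_1)-W(s\mid a_0)>0$. Only these two actions are used. Let $Y$ be the number of agents playing $a_1$ in a round. The next counts $M$ depend on the past only through $Y$. Put

$$\hat Y=\big(M(s)-NW(s\mid a_0)\big)/\gamma .$$

Given $X$ and the past, $\hat Y$ will be a sum of $N$ independent terms of range $1/\gamma$, with the same mean as $Y$.

Let $\beta\in(0,1/4]$ be a small absolute constant, fixed in Lemma 8. Choose, in order,

$$
\delta=\min\{\varepsilon/4,1/100\},\qquad q\text{ with }\frac{2q^{-\delta}}{\delta}\le e^{-4},\qquad
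\zeta=\frac1{32q^2},\qquad R=\big\lceil(\gamma\beta\zeta)^{-2}\big\rceil .
$$

Let $\mathrm{dist}$ be the normalized Hamming distance on $[q]^N$. Let $B(x)$ and $B^+(x)$ be the closed balls of radii $\delta$ and $1/3$. There are two kinds of rounds.

- **Query rounds.** There are $N$ queries with independent uniform entries in $\{\pm1\}$. They are used in order, each for $R$ rounds. Agent $i$ plays $a_1$ with probability $\frac12+\beta g_i(X_i)$.
- **Test rounds.** A *test of $\bar x$* lasts $\lceil\log^6N\rceil$ rounds. Agent $i$ plays $a_1$ with probability $\frac12+\kappa\mathbf 1\{X_i=\bar x_i\}$, where $\kappa=1/(\sqrt N\log^2N)$.

Let $\nu$ be the current public posterior of $X$, and let $p=\max_x\nu(B(x))$, attained at $\bar x$. Ties are broken by a fixed rule. The *gap condition* is

$$(\nu\otimes\nu)\{(x,x'):\delta<\mathrm{dist}(x,x')<1-\delta\}\le N^{-4}. \tag{4}$$

Before each round, the team applies the first applicable rule:

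1. If (4) fails, abort.
2. If $p\ge1/2$, stop.
3. If a test is in progress, continue it.
4. If $p\ge N^{-1/4}$, start a test of $\bar x$. Abort instead if $\lfloor\sqrt N\rfloor$ tests have been run.
5. Play the next query round. Abort instead if none is left.

The protocol uses $RN+o(N)$ rounds at most.

Under (4), the mass $v$ of any ball $B^+(x)$ satisfies $v^2\le vp+N^{-4}$, since the ball has diameter less than $1-\delta$. Hence

$$\nu(B^+(x))\le p+N^{-2}\quad\text{for all }x. \tag{5}$$

### C.2 The protocol rarely aborts

We may generate the outcomes of all $RN$ query rounds in advance and reveal them as needed.

**Lemma 5.** *Rule 1 is used with probability $o(1)$.*

*Proof.* First ignore the tests. For one query observed a given number of times, let $V(y\mid b)$ be the law of the observed counts when $g(X)=b\in\{\pm1\}^N$. Put $Q(y)=2^{-N}\sum_bV(y\mid b)$. Since $V$ is symmetric in $b$, we can expand

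$$\frac{V(y\mid b)}{Q(y)}=\sum_{l=0}^Nf_l(y)\chi_l(b),\qquad \chi_l(b)=\binom Nl^{-1/2}\sum_{|U|=l}\prod_{i\in U}b_i .$$

Here $f_l(y)=\mathbb E[\chi_l(b)\mid y]$, so $\sum_yQ(y)f_l(y)^2\le1$.

Suppose $x$ agrees with $X$ in $\rho N$ coordinates, with $\rho<1$. The uniform vectors $g(X)$ and $g(x)$ coincide there and are independent elsewhere. For the observed $y$, this gives

$$
\mathbb E\Big[\frac{V(y\mid g(x))}{Q(y)}\,\Big|\,X\Big]
=\sum_l\frac{\binom{\rho N}l}{\binom Nl}\sum_yQ(y)f_l(y)^2\le\sum_l\rho^l\le\frac1{1-\rho}.
$$

Let $\Lambda_j(x)$ be the product of these likelihood ratios, one per query, after $j$ query rounds. Then $\mathbb E[\Lambda_j(x)\mid X]\le\mathrm{dist}(x,X)^{-N}$. The set $\mathcal M=\{x:\delta<\mathrm{dist}(x,X)<1-\delta\}$ has at most $2^Nq^{(1-\delta)N}$ elements, so

$$\mathbb E\Big[q^{-N}\sum_{x\in\mathcal M}\Lambda_j(x)\Big]\le e^{-4N}.$$

The normalizer $q^{-N}\sum_x\Lambda_j(x)$ is the density of the observations, given the queries, relative to the product of the laws $Q$. It is therefore below $e^{-2N}$ with probability at most $e^{-2N}$. So the posterior $\nu_j^\circ$ based on these rounds alone satisfies $\mathbb E\,\nu_j^\circ(\mathcal M)\le2e^{-2N}$.

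Now include the tests. Given the queries, a history is determined by the first $j$ query outcomes and a string of test outcomes. There are $e^{o(N)}$ choices for $j$ and that string. At such a history,

$$\nu(x)=\nu_j^\circ(x)\,\psi(x)/\bar\psi,$$

where $\psi(x)\le1$ is the likelihood of the test outcomes and $\bar\psi=\sum_x\nu_j^\circ(x)\psi(x)$. The probability of the history is $\bar\psi$ times the probability of its query outcomes. Thus a history with $\bar\psi<e^{-N}$ is reached with probability at most $e^{-N+o(N)}$. At all other histories, $\nu\le e^N\nu_j^\circ$.

Summing over $j$ gives $\mathbb E\,\nu(\mathcal M)\le e^{-N+o(N)}$ at every round. Since $X$ has conditional law $\nu$, this is the expectation of the left side of (4). Apply Markov's inequality and a union bound. ∎

**Lemma 6.** *An abort under rule 4 or rule 5 has probability $o(1)$.*

*Proof.* Condition on a history at which a test of $\bar x$ starts, and imagine completing the test even if the protocol ends earlier. In each of its rounds, $\hat Y$ has mean $N/2+\kappa N(1-\mathrm{dist}(X,\bar x))$. By Hoeffding's inequality, averaging estimates this distance within $1/10$, except with probability $2e^{-\gamma^2\log^2N/50}=o(1/N)$.

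Let $E$ be the event that the estimate is at most $1/5$. Then

$$\mathbb P(E)\ge N^{-1/4}-o(1/N),\qquad\mathbb P\big(E,\ X\notin B^+(\bar x)\big)=o(1/N).$$

If neither rule 1 nor rule 2 has applied by the end of the test, (5) gives $\nu(B^+(\bar x))\le2/3$. The probability that this happens together with $E$ is thus at most $3\,\mathbb P(E,\ X\notin B^+(\bar x))$. Each test therefore ends the protocol with conditional probability at least $N^{-1/4}/2$. The probability of exhausting the tests is $o(1)$.

For rule 5, put $\Sigma_g(x)=\sum_ig_i(x_i)$. In a query round, $\hat Y$ has mean $N/2+\beta\Sigma_g(X)$. By Chebyshev's inequality, the $R$ repetitions yield an estimate $\hat\Sigma_g$ within $\zeta\sqrt N$ of $\Sigma_g(X)$ with probability at least $3/4$.

Call $x$ *plausible* if $|\hat\Sigma_g-\Sigma_g(x)|\le\zeta\sqrt N$ for at least half of the queries. Then $X$ is plausible with probability $1-o(1)$. If $\mathrm{dist}(x,X)>1/3$, then $\Sigma_g(x)$ includes more than $N/3$ signs that are independent of $(g(X),\hat\Sigma_g)$. For large $N$, such an $x$ passes each query with probability at most $2\zeta$, independently. It is plausible with probability at most $2^N(2\zeta)^{N/2}=(2q)^{-N}$.

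Let $\hat X$ be the first plausible vector, or any fixed vector if there is none. A union bound gives $X\in B^+(\hat X)$ with probability $1-o(1)$. At an abort under rule 5, $\hat X$ is public and (5) gives $\nu(B^+(\hat X))\le2/3$. So that abort has probability $o(1)$. ∎

### C.3 The protocol does not overshoot

Put $w=3\sqrt{N\log N}$.

**Lemma 7.** *Let $u,v\in[1/4,3/4]$. Let $f_n$ be the law of a sum of $N$ independent Bernoulli variables, $n$ with parameter $v$ and the rest with parameter $u$. Let $\bar y_n$ be its mean. If $y,\bar y_n,\bar y_{n'}$ are all within $w$ of $N/2$, then for large $N$*

$$\big|\log f_n(y)-\log f_{n'}(y)\big|\le C_0\,w\,|\bar y_n-\bar y_{n'}|/N,$$

*where $C_0$ is an absolute constant.*

*Proof.* By telescoping, we may take $n'=n+1$. Let $f$ be the law of the sum of the $N-1$ common variables, and put $r=f(y-1)/f(y)$.

A sum of independent Bernoulli variables has a log-concave law whose modes lie within 1 of its mean (Darroch, 1964). The tilted law proportional to $e^{\theta j}f(j)$ is again of this kind. For $|\theta|\le1$, the derivative of its mean in $\theta$ is its variance, which is at least $cN$.

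Take $\theta=Cw/N$ with $C$ large. The modes of the $\theta$-tilt exceed $y$, and those of the $(-\theta)$-tilt are below $y-1$. Hence $e^{-\theta}\le r\le e^\theta$. The claim follows from

$$\frac{f_{n+1}(y)}{f_n(y)}=\frac{1+v(r-1)}{1+u(r-1)}.\qquad∎$$

**Lemma 8.** *With probability $1-o(1)$, we have $p\le1/2+o(1)$ throughout the protocol.*

*Proof.* In a query round, let $\mathcal T=\{x:|\Sigma_g(x)|\le2w\}$. In a test round, let $\mathcal T=[q]^N$. Let $E$ be the event that $X\in\mathcal T$ and $|Y-N/2|\le w$. Apply Hoeffding's inequality to all $RN$ query rounds unconditionally, and to the test rounds conditionally. It shows that $E$ fails in some round with probability at most $N^{-10}$.

By Markov's inequality, with probability $1-o(1)$ the following two properties hold in every round:

- before the round, $\nu(\mathcal T)\ge1-1/N$;
- after the round, the public conditional probability of $E^c$ is at most $1/N$.

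When $|Y-N/2|\le w$, Lemma 7 shows that the likelihoods of $Y$ under any two points of $\mathcal T$ differ by a factor at most $\Xi$. In a query round, $\Xi=N^{36C_0\beta}$, and we fix $\beta$ so that this is at most $N^{1/8}$. In a test round, $\Xi=e^{C_0w\kappa}=1+o(1)$.

For every set $B$, Bayes' rule gives $\mathbb P(X\in B,E\mid\text{past},Y)\le\Xi\,\nu(B)/\nu(\mathcal T)$. The new counts depend on $X$ only through $Y$. Averaging over $Y$ given those counts, the new value $p'$ satisfies

$$p'\le\frac{\Xi\,p}{1-1/N}+\frac1N .$$

A query round starts with $p<N^{-1/4}$, so $p'=o(1)$. A test round starts with $p<1/2$, so $p'\le1/2+o(1)$. Initially $p=o(1)$. ∎

### C.4 Completion of the proof

With probability $1-o(1)$, the protocol stops with (4) in force and $\nu(B(\bar x))=p\in[1/2,1/2+o(1)]$. Set

$$\Theta=\mathbf 1\{X\in B(\bar x)\},\qquad\Theta^i=\mathbf 1\{X_i=\bar x_i\}.$$

The conditional law of $\Theta$ is within $o(1)$ of uniform. If $X\in B(\bar x)$, at most $\delta N$ guesses are wrong. If $\mathrm{dist}(X,\bar x)\ge1-2\delta$, at most $2\delta N$ are wrong.

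The remaining vectors have negligible mass. By (5), $B^+(\bar x)\setminus B(\bar x)$ has mass at most $N^{-2}$. A vector whose distance from $\bar x$ lies in $(1/3,1-2\delta)$ has distance in $(\delta,1-\delta)$ from every point of $B(\bar x)$. By (4), these vectors have mass at most $2N^{-4}$. The average error is thus at most $2\delta+o(1)\le\varepsilon$. ∎

## Appendix D. Proof of Theorem 3

Under any profile, let $\tilde\mu_k=\mathrm{law}(Z_T^{(k)}\mid Z_{1:T-1})$. By (CI), the conditional law of $Z_T$ is $\bigotimes_k\tilde\mu_k$. Since agents move independently given their actions, the expected distance from $Z_T^{(k)}$ to $\mathcal R^{(k)}$ tends to zero, uniformly over profiles. We extend the costs to product measures by integration.

*Part 1.* A subcritical team uses, at time $T-1$, a mixed action that produces its chosen point of $\mathcal R^{(k)}$.

For a supercritical team, approximate $\mu_k$ by the uniform law on $m$ points of $\mathcal R^{(k)}$, with repetitions allowed. By Propositions 1 and 2, the team can create an $(m,\varepsilon)$-secret by time $T-1$, where $m\to\infty$ and $\varepsilon\to0$ sufficiently slowly. Agent $i$ then uses a mixed action that produces the point numbered $\Theta^i$.

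Thus $\tilde\mu_k\to\mu_k$ in probability. The convergence is unaffected by a deviation of any other team, because these strategies and the dynamics ignore the other teams. A deviating team $l$ therefore pays at least

$$\min_{z\in\mathcal R^{(l)}}c^{(l)}(z,\mu_{-l})-o(1)=c^{(l)}(\mu)-o(1),$$

uniformly over its deviations. Without deviating it pays $c^{(l)}(\mu)+o(1)$.

*Part 2.* Team $k$ can change only its actions at time $T-1$, so as to aim at a best reply to $\tilde\mu_{-k}$. This deviation is feasible because $\tilde\mu_{-k}$ is a function of $Z_{1:T-1}$. Hence

$$\mathbb E\Big[c^{(k)}(\tilde\mu)-\min_{z\in\mathcal R^{(k)}}c^{(k)}(z,\tilde\mu_{-k})\Big]\le o(1).$$

By compactness, any subsequence has a further subsequence along which $\tilde\mu$ converges in distribution to a random profile $\mu$. Each $\mu_k$ is almost surely supported on $\mathcal R^{(k)}$. The bracket is a bounded continuous function of the profile and is nonnegative at $\mu$. It therefore vanishes almost surely, so $\mu$ is an equilibrium of $\Gamma$.

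For a subcritical team, (1) shows that the expected variance of $\tilde\mu_k$ is $O(T/T_k^*)\to0$. Thus $\mu_k$ is almost surely a point mass, and $\mu\in\mathcal E$. The law of $Z_T$ converges to $\mathbb E\bigotimes_k\mu_k$, as claimed.

If the last assertion of the theorem failed, some subsequence would admit $o(1)$-Team-Nash equilibria. Part 2 would then make $\mathcal E$ nonempty. ∎
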